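# Few Topics, Few Words: Learning Sparse Topic Models at the Optimal Document Length

Claude

*Autonomous unpublished manuscript*

## Abstract

We study topic models in which each document uses at most $s$ of $k$ linearly independent topics and the prior on topic proportions is unknown. We assume no anchor words, no pure documents and no parametric form for the prior. For every $s\ge2$, we show that the worst-case document length needed to learn the topics is exactly $2s+2$. The upper bound requires only that, for every two topics, some non-degenerate family of $s$-topic documents uses the first but not the second. For positive topics and priors with densities, this is necessary even with infinitely long documents. Our algorithm, $s$-SLICE, works at the optimal length, runs in polynomial time for each fixed $s$, and converges at the parametric rate in the number of documents. Conversely, two such models can have different topics and the same distribution on documents of $2s+1$ words.

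## 1 Introduction

A topic model describes each document as a sample of words from its own mixture of $k$ unknown distributions, called topics. When documents are short, no single mixture can be estimated, and the topics must be learned from statistics of the whole corpus.

Guarantees for documents of bounded length come in two main kinds. The first allows an arbitrary prior on the mixing proportions but requires a pattern of zeros in the topics, such as anchor words (Arora et al., 2012). The second allows arbitrary linearly independent topics but restricts the prior to a Dirichlet-type family or to one topic per document (Anandkumar et al., 2012a,b). Methods that avoid both restrictions need the document length to grow with the desired accuracy. This leaves a basic question open:

> Can general topics be learned under an unknown prior from documents of bounded length, and how many words does it take?

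Some structure is needed, since otherwise the simplex spanned by positive topics can be enlarged without changing the data. We consider a common form of structure: each document is about at most $s$ topics. For $s=1$, the classical answer is three words. For $s\ge2$, we know of no earlier guarantee at any bounded length.

We settle the question for every $s\ge2$. The product of any $s+1$ topic proportions is zero in every document, so its square has mean zero, and this can be detected with $2s+2$ words. The difficulty is that these products are written in an unknown basis, and the prior may create many other exact or approximate polynomial relations. Our method, $s$-SLICE, restricts the problem to a random subspace on which only one solution survives.

**Contributions.** We prove that $2s+2$ words identify the topics under a separation condition on the supports (Theorem 1). For positive topics and priors with densities, longer documents identify no further models (Corollary 1). We prove that $2s+1$ words do not suffice (Theorem 2). We give an algorithm at the optimal length whose time and sample complexity are polynomial for fixed $s$ (Theorem 3), and we show that the degree of this polynomial must grow with $s$ (Theorem 4).

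## 2 Background and Related Work

**Assumptions on the Topics.** Arora et al. (2012) learn from two words per document when every topic has an anchor word. Anchors have been replaced by an expansion condition (Anandkumar et al., 2013) and by a scattering condition (Huang et al., 2016). Each of these conditions forces zeros in the topic matrix. Our topics may give positive probability to every word.

**Assumptions on the Prior.** Three words suffice for linearly independent topics when each document has one topic (Anandkumar et al., 2012a) or the prior is Dirichlet (Anandkumar et al., 2012b). Arabshahi and Anandkumar (2017) extend this approach to normalized infinitely divisible priors. Without linear independence, single-topic documents already require $2k-1$ words (Rabani et al., 2014; Vandermeulen and Scott, 2019).

**Long Documents.** Li et al. (2015) learn an arbitrary distribution of mixtures in transportation distance, and Nguyen (2015) proves posterior contraction for the topic polytope. Both let the length grow. Bansal et al. (2014) use dominant topics and catchwords. Awasthi and Risteski (2015) analyze variational inference for sparse, weakly correlated priors with a suitable initialization.

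The closest work is that of Ge and Zou (2015), who factor a nonnegative matrix by finding faces of a simplex and intersecting them. The combinatorial part of our separation condition and the idea of intersecting faces are theirs; see also Garfinkle and Hillar (2019). Applied to sparse documents, their method needs accurate estimates of individual mixtures, and hence long documents. We find the faces without estimating any document's mixture.

**Algebraic Tools.** Recovering subspaces from derivatives of vanishing polynomials is the basis of generalized PCA (Vidal et al., 2005). There the degree is the number of subspaces, which here can be $\binom ks$. Our regularized inverse moment matrix is a form of the Christoffel function (Pauwels et al., 2021). Generic linear slices are standard in numerical algebraic geometry (Sommese and Wampler, 2005). Lemma 4 adapts the reduction to squarefree monomials in Stanley–Reisner rings (Stanley, 1996) and makes it quantitative.

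## 3 $s$-SLICE: Preliminaries and Main Results

Section 3.1 defines the model and determines the optimal length. Section 3.2 gives the algorithm. All proofs are in Appendix A.

### 3.1 Sparse Topic Models

Fix $2\le s<k$. An *$s$-sparse topic model* is a pair $(P,\pi)$. The columns $p_1,\dots,p_k$ of $P\in\mathbb R^{n\times k}$ are linearly independent probability vectors. The prior $\pi$ is a distribution on probability vectors $w\in\mathbb R^k$ with at most $s$ nonzero entries. A document of length $L$ is generated by drawing $w\sim\pi$ and then drawing $L$ independent words from $Pw$. Its law is the tensor $\mathbb E(Pw)^{\otimes L}$.

**Notation.** Throughout, $d=s+1$. We write $\mathrm{Sym}^d(F)$ for the symmetric order-$d$ tensors over a subspace $F$, and $\mathrm{sym}$ for symmetrization. We identify a symmetric tensor $f$ with the form $f(x)=\langle f,x^{\otimes d}\rangle$. Norms are Euclidean for vectors and tensors, and spectral for matrices. The distance between two subspaces is $\|\Pi_E-\Pi_F\|$, where $\Pi$ denotes orthogonal projection. For equal dimensions, this is the largest distance from a unit vector of $E$ to $F$.

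**Definition 1 (Spread set).** A set $S\subset[k]$ of size $s$ is *$\alpha$-spread* if
$$\mathbb E\big[f(w)^2\,\mathbf 1\{\operatorname{supp}w=S\}\big]\ge\alpha\|f\|^2\qquad\text{for all }f\in\mathrm{Sym}^d(\mathbb R^S).$$

This says that the proportions vary among documents with support $S$. By compactness, it holds for some $\alpha>0$ whenever $\pi$ has a nonzero absolutely continuous part on that face of the simplex.

**Definition 2 (Separating prior).** The prior is *$\alpha$-separating* if, for all $i\ne j$, some $\alpha$-spread set contains $i$ but not $j$. It is *separating* if this holds for some $\alpha>0$.

Nothing but sparsity is asked of the rest of the prior. It may have atoms, arbitrary correlations and arbitrarily rare supports.

**Theorem 1.** *Let $(P,\pi)$ be an $s$-sparse model with a separating prior. Every $s$-sparse model with $k$ topics and the same law on documents of length $2s+2$ has the same topics, up to order.*

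**Corollary 1.** *Suppose $P$ has positive entries and $\pi$ has a density on each face with $s$ vertices that occurs as a support with positive probability. The following are equivalent:*

1. *The prior is separating.*
2. *Documents of length $2s+2$ determine the topics among $s$-sparse models.*
3. *The law of $Pw$ determines the topics among $s$-sparse models.*

The case $s=1$ might suggest that $2s+1$ words are enough. They are not, even when both competing priors are well behaved.

**Theorem 2.** *Let $s\ge2$, and let $k=s+1$ or $k\ge2s+2$. For every topic matrix $P$ with positive entries, there are $s$-sparse models $(P,\pi)$ and $(P',\pi')$ with different sets of topics and the same law on documents of length $2s+1$. Both priors are separating, with densities bounded above and below on the faces they use.*

### 3.2 $s$-SLICE: Method and Main Result

The algorithm is given $k,s,\alpha$, an accuracy $\varepsilon\in(0,1)$, and a lower bound $\sigma$ on the smallest singular value of $P$. For a large absolute constant $C$, set
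$$\kappa=\frac{2\sqrt k}{\sigma},\qquad \Gamma=\Big(\frac{k^{\log_2 s}}{\sigma}\Big)^{Cs},\qquad \eta=\frac{\alpha\sqrt\varepsilon}{n^{1/4}\,\Gamma^{8}},\qquad \delta=\frac{\alpha\eta^2}{3\kappa^{2d}}.$$

**Method Description.** We reduce to $k$ dimensions and build a norm $|\cdot|_R$ on $\mathrm{Sym}^d(\mathbb R^k)$ from the empirical moments. The value $|x^{\otimes d}|_R$ is small when $x$ lies in the span of a spread set of topics. It is large when $x$ is far from every $s$-sparse combination.

Algorithm 1 rotates a random subspace of codimension $s$ until it meets one of these spans, and recovers the span from the meeting point. Algorithm 2 intersects the spans and sharpens the result. For subspaces $E,F$, the approximate intersection $E\sqcap F$ is the span of the eigenvectors of $2I-\Pi_E-\Pi_F$ with eigenvalue below $1/(2\kappa^2)$.

---

**Algorithm 1: Face search**

1. Draw a standard Gaussian matrix $G\in\mathbb R^{(s-1)\times k}$ and let $\Lambda=\ker G$. Draw a uniformly random orthonormal pair $b,b'\in\Lambda$. Put $b_\theta=b\cos\theta+b'\sin\theta$ and $\Lambda_\theta=\Lambda\cap b_\theta^\perp$.
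2. For each $\theta\in\eta\mathbb Z\cap[0,\pi]$:
   - Let $\hat u$ minimize $|u|_R$ over unit tensors $u\in\mathrm{Sym}^d(\Lambda_\theta)$.
   - Let $\hat z$ be a top left singular vector of $\hat u$, viewed as a $k\times k^s$ matrix.
   - Let $\hat F$ be the span of the $s$ lowest eigenvectors of the quadratic form $x\mapsto|\mathrm{sym}(\hat z^{\otimes s}\otimes x)|_R^2$ on $\mathbb R^k$.
   - Keep $\hat F$ if $|u|_R\le\Gamma^3\eta\|u\|$ on $\mathrm{Sym}^d(\hat F)$.
3. **Return** the kept subspaces.

---

**Algorithm 2: $s$-SLICE**

1. From half of the documents, compute the empirical joint distribution $\hat\Sigma$ of the first two words. Let $W\in\mathbb R^{n\times k}$ hold its top $k$ left singular vectors.
2. Over the remaining documents $(t_1,\dots,t_{2d})$, average $\mathrm{sym}(W^\top e_{t_1}\otimes\dots\otimes W^\top e_{t_{2d}})$. View the result as an operator $\hat M$ on $\mathrm{Sym}^d(\mathbb R^k)$. Put $R=3\delta(\hat M+2\delta I)^{-1}$ and $|u|_R=\langle u,Ru\rangle^{1/2}$.
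3. Run Algorithm 1 independently $\lceil s\log_2k\rceil+5$ times. Collect the outputs in $\mathcal F$.
4. Start with $\mathcal E=\mathcal F$. Repeat $s-1$ times: replace $\mathcal E$ by a maximal $\frac1{2\kappa}$-separated subset of $\{E\sqcap F:E\in\mathcal E,\,F\in\mathcal F\}$. Let the columns of $\hat A$ be unit vectors spanning the lines in $\mathcal E$. Let $\hat\ell_i$ be the rows of $\hat A^{-1}$.
5. For each $j$, let $r_j$ be a lowest unit eigenvector of the quadratic form
$$\hat\Omega_j(c)=\sum_{|S|=s,\ j\notin S}\langle f_{S,c},\hat Mf_{S,c}\rangle,\qquad f_{S,c}=\mathrm{sym}\Big(c\otimes\bigotimes_{i\in S}\hat\ell_i\Big).$$
6. Let $v_1,\dots,v_k$ be the basis dual to $r_1,\dots,r_k$. **Return** $\hat p_j=Wv_j/\langle\mathbf 1,Wv_j\rangle$.

---

**Theorem 3 (Main theorem).** *Let $(P,\pi)$ be an $s$-sparse model with an $\alpha$-separating prior and $\sigma_{\min}(P)\ge\sigma$. Given*
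$$N=\frac{n}{\alpha^6\varepsilon^2}\Big(\frac{k^{\log_2 s}}{\sigma}\Big)^{O(s)}$$
*documents of length $2s+2$, with probability at least $0.9$, $s$-SLICE returns vectors satisfying $\max_j\|\hat p_j-p_j\|_1\le\varepsilon$ after relabeling. It uses $\mathrm{poly}(N)$ arithmetic operations and symmetric eigendecompositions of dimension $\mathrm{poly}(N)$.*

At any bounded length, the exponent has to grow at least linearly in $s$.

**Theorem 4.** *Fix $s\ge2$ and a length $L$, and let $n=k=s+1$. There are $\alpha,c>0$ such that, for all small $\sigma$, any estimator that achieves error $c\sigma$ with probability $0.9$ on all models in Theorem 3 needs at least $c\,\sigma^{-(4s+4)}$ documents of length $L$.*

## 4 Applications

### 4.1 Sparse Dirichlet Priors with Arbitrary Co-occurrence

Suppose that some documents are *regular*: their support is an $s$-set drawn from an arbitrary distribution, and their proportions are Dirichlet with parameters in $[\beta,1]$. The parameters are unknown and may depend on the support. The other documents, possibly the great majority, come from any $s$-sparse prior. The learner is not told which are regular.

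**Theorem 5.** *Suppose that for all $i\ne j$, with probability at least $q$, a document is regular, uses $i$ and does not use $j$. Then the prior is $\alpha$-separating with $\alpha=q(\beta/k)^{O(s)}$. For fixed $s$, the topics can therefore be learned from documents of length $2s+2$ in time $\mathrm{poly}(n,k,1/\sigma,1/q,1/\beta,1/\varepsilon)$.*

### 4.2 Nonparametric Mixtures with Grouped Samples

Replace the topics by linearly independent probability measures on any measurable space, and the documents by groups of observations. Vandermeulen and Scott (2019) show that groups of size three identify the components when each group comes from a single component. Our results cover groups that mix several.

**Corollary 2.** *If each group mixes at most $s$ of the $k$ components and the prior is separating, then groups of size $2s+2$ determine the components among $s$-sparse models. In general, groups of size $2s+1$ do not.*

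## 5 Conclusion

For topic models with at most $s\ge2$ topics per document and an unknown separating prior, the optimal document length is $2s+2$. It is attained in polynomial time for each fixed $s$. We have not optimized the dependence on $\alpha$. We also leave open whether the factor $k^{O(s\log s)}$ can be replaced by a fixed polynomial in $k$ times a function of $s$.

## A Proofs

### A.1 Proving Theorem 3 (Main Theorem)

In this section, "spread" means $\alpha$-spread. Finitely many explicit factors of size $\kappa^{O(s)}k^{O(s\log s)}$ appear below. We choose $C$ so that $\Gamma$ exceeds all of them. Note that $\alpha,\sigma\le1$ and $\eta\le\Gamma^{-8}$.

Let $A=W^\top P$ and $x=Aw$. Define the operator $M$ on $\mathrm{Sym}^d(\mathbb R^k)$ by $\langle f,Mg\rangle=\mathbb E[f(x)g(x)]$, with $W$ held fixed. We begin with two preliminary lemmas.

**Lemma 1.** *If $N\ge100/\delta^2$ is even, then with probability at least $0.96$,*
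$$\|(I-WW^\top)P\|\le\eta^2\qquad\text{and}\qquad\|\hat M-M\|\le\delta.$$

*Proof.* Steps 1 and 2 each average $N/2$ independent tensors of norm at most one. Their means are $\Sigma=P\,\mathbb E[ww^\top]P^\top$ and, given $W$, $\mathbb Ex^{\otimes2d}$. By Chebyshev's inequality, each error exceeds $\delta$ with probability at most $0.02$.

For a unit vector $c\in\mathbb R^k$, choose $i$ with $c_i^2\ge1/k$ and a spread set $S\ni i$. The form $f(w)=\langle c_S,w\rangle(\sum_{l\in S}w_l)^s$ has $\|f\|\ge|f(e_i)|=|c_i|$. Hence $\mathbb E\langle c,w\rangle^2\ge\alpha/k$. So $\Sigma$ has rank $k$, with nonzero eigenvalues at least $\alpha\sigma^2/k$.

Since $\sigma_{k+1}(\hat\Sigma)\le\delta$, we have $\|(I-WW^\top)\Sigma\|\le2\delta$. Writing $P=\Sigma\Sigma^+P$ gives
$$\|(I-WW^\top)P\|\le\frac{2\delta k^{3/2}}{\alpha\sigma^2}\le\eta^2.\qquad\square$$

We condition on this event from now on. Then $\sigma_{\min}(A)\ge\sigma/2$. Writing $a_i$ for the columns of $A$, we have
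$$1/\kappa\le\|a_i\|\le1,\qquad\|A^{-1}\|\le\kappa,\qquad\|A\|\,\|A^{-1}\|\le\kappa .$$
Let $\ell_i$ be the rows of $A^{-1}$, and let $F_S=\operatorname{span}\{a_i:i\in S\}$. The coordinates of a tensor $u$ in the basis $(a_i)$ are
$$u[i_1,\dots,i_d]=\langle u,\ell_{i_1}\otimes\dots\otimes\ell_{i_d}\rangle .$$

**Lemma 2.** *For every $u\in\mathrm{Sym}^d(\mathbb R^k)$:*

- *(a) $|u|_R\le2\|u\|$.*
- *(b) If $i_1,\dots,i_d$ are distinct, then $|u[i_1,\dots,i_d]|\le\kappa^d|u|_R$.*
- *(c) If $S$ is spread and $u\in\mathrm{Sym}^d(F_S)$, then $|u|_R\le\eta\|u\|$.*

*Proof.* From $M+\delta I\preceq\hat M+2\delta I\preceq M+3\delta I$ we get
$$\Pi_{\ker M}\preceq3\delta(M+3\delta I)^{-1}\preceq R\preceq3\delta(M+\delta I)^{-1}\preceq3I .$$
This gives (a).

For (b), the tensor $f=\mathrm{sym}(\ell_{i_1}\otimes\dots\otimes\ell_{i_d})$ satisfies $f(x)=w_{i_1}\cdots w_{i_d}=0$ almost surely. Thus $f\in\ker M$, and $|\langle u,f\rangle|\le\|f\|\,|u|_R\le\kappa^d|u|_R$.

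For (c), take $u\neq0$ and write $u=A^{\otimes d}v$, with $v\in\mathrm{Sym}^d(\mathbb R^S)$ and $\|v\|\le\kappa^d\|u\|$. Let $f=(M+\delta I)^{-1}u$, and let $f_S$ be the projection of $(A^\top)^{\otimes d}f$ onto $\mathrm{Sym}^d(\mathbb R^S)$. Since $\langle f_S,v\rangle=\langle f,u\rangle$,
$$\langle f,u\rangle\ge\langle f,Mf\rangle\ge\alpha\|f_S\|^2\ge\alpha\langle f,u\rangle^2/\|v\|^2 .$$
Hence $|u|_R^2\le3\delta\langle f,u\rangle\le3\delta\|v\|^2/\alpha\le\eta^2\|u\|^2$. $\square$

The rest of the proof has four parts:

1. At the angle where the random slice meets a given $F_S$, every tensor of small $R$-norm on the slice is close to a power of the meeting point (Lemmas 3 and 4).
2. Algorithm 1 finds each spread $F_S$ with constant probability, and keeps only subspaces close to some $F_S$ (Lemmas 5 and 6).
3. Step 4 finds the line through each $a_i$ (Lemma 7).
4. Step 5 squares the error (Lemma 8).

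We use two standard small-ball bounds. A standard Gaussian vector in $\mathbb R^m$ has norm at most $t$ with probability at most $t^m$. A uniform unit vector in $\mathbb R^m$ has first coordinate in $[-t,t]$ with probability at most $t\sqrt m$.

**Lemma 3.** *There are numbers $K_1,\dots,K_s\ge1$ with $K_s\ge K_{s-1}$ and $\prod_jK_j\le\kappa^{O(s)}k^{O(s\log s)}$ for which the following holds. Fix an $s$-set $S$. With probability at least $1/2$, there are $\theta^*\in[0,\pi]$ and a unit vector $z\in F_S\cap\Lambda_{\theta^*}$ such that:*

- *(a) $|\ell_i(z)|\ge1/(10s^2)$ for all $i\in S$.*
- *(b) If $Ay\in\Lambda_{\theta^*}$, $1\le|T|\le s$ and $T\ne S$, then $\|y\|_\infty\le K_{|T|}\|y_{T^c}\|_\infty$.*

*Proof.* Almost surely $F_S\cap\Lambda$ is a line. By rotation invariance, its direction $z$ is uniform in $F_S$, up to sign. For $i\in S$ we have $\|\Pi_{F_S}\ell_i\|\ge\ell_i(a_i)/\|a_i\|\ge1$. So (a) fails with probability at most $s\cdot\sqrt s/(10s^2)\le0.1$.

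*Sets of size $j\le s-1$.* For $i\in T$, let $D_{i,T}$ be the distance from $Ga_i$ to $GF_{T\setminus i}$. The component of $a_i$ orthogonal to $F_{T\setminus i}$ has norm at least $1/\kappa$, and its image under $G$ is independent of $GF_{T\setminus i}$. Thus $D_{i,T}$ is distributed as that norm times the length of a standard Gaussian vector in $\mathbb R^{s-j}$.

Put $t_j=(10sk^s)^{-1/(s-j)}$. There are at most $k^s$ pairs $(i,T)$ for each $j$. So, except with probability $0.1$, every $D_{i,T}$ is at least $t_{|T|}/\kappa$. By Markov's inequality, $\|G\|\le4k$ except with probability $0.1$.

If $GAy=0$, then $|y_i|D_{i,T}\le\|GAy_{T^c}\|\le4k^2\|y_{T^c}\|_\infty$. With $K_j=4k^2\kappa/t_j$, this gives
$$\|y\|_\infty\le K_{|T|}\|y_{T^c}\|_\infty\qquad\text{whenever }Ay\in\Lambda,\ 1\le|T|\le s-1. \tag{1}$$
The product of these $K_j$ has the claimed size because $\sum_{j<s}1/(s-j)=O(\log s)$.

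*Sets of size $s$.* For each such $T$, a dimension count gives a vector $y^{(T)}$ supported in $T$ with $Ay^{(T)}\in\Lambda$ and $\|y^{(T)}\|_\infty=1$. Applying (1) to $T\setminus i$ shows that $|y^{(T)}_i|\ge1/K_{s-1}$ for all $i\in T$. For $T\ne S$, it follows that $Ay^{(T)}$ has distance at least $1/(\kappa K_{s-1})$ from $F_S$.

Choose $\theta^*$ with $b_{\theta^*}\perp z$. Given $G$, the vector $b_{\theta^*}$ is uniform, up to sign, on the unit sphere of $\Lambda\cap z^\perp$. So, except with probability $0.1$,
$$|\langle b_{\theta^*},Ay^{(T)}\rangle|\ge\gamma:=\frac1{10k^{s+1}\kappa K_{s-1}}\qquad\text{for all }T\ne S .$$

Now let $Ay\in\Lambda_{\theta^*}$ and $T\neq S$. Choose $c$ so that $y'=y-cy^{(T)}$ vanishes at one index of $T$. By (1), $\|y'\|_\infty\le K_{s-1}\|y_{T^c}\|_\infty$. Since $Ay\perp b_{\theta^*}$, we also have $|c|\gamma\le\|Ay'\|\le k\|y'\|_\infty$. Hence (b) holds with $K_s=(1+k/\gamma)K_{s-1}=\kappa^{O(s)}$.

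The total failure probability is at most $0.4$. $\square$

**Lemma 4.** *On the event of Lemma 3, for every $u\in\mathrm{Sym}^d(\Lambda_{\theta^*})$ there is a scalar $c$ with $\|u-cz^{\otimes d}\|\le\Gamma|u|_R$.*

*Proof.* Write $S=\{j_1,\dots,j_s\}$. By Lemma 3(a), we can choose $c$ so that $u'=u-cz^{\otimes d}$ satisfies $u'[j_1,j_1,j_2,\dots,j_s]=0$.

Let $m_j$ be the largest absolute value of a coordinate of $u'$ with exactly $j$ distinct indices. The tensor $z^{\otimes d}$ has no nonzero coordinate with $d$ distinct indices. So $m_d\le\kappa^d|u|_R$ by Lemma 2(b).

We claim that $m_j\le K_jm_{j+1}$ for $j\le s$. Take a tuple $(i_1,\dots,i_d)$ whose set of indices $T$ has size $j$. Some index is repeated, and by symmetry we may assume that it is $i_1$. Then $\{i_2,\dots,i_d\}=T$.

Put $y_l=u'[l,i_2,\dots,i_d]$. The vector $Ay$ is a contraction of $u'$, so it lies in $\Lambda_{\theta^*}$. Also $\|y_{T^c}\|_\infty\le m_{j+1}$.

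- If $T\ne S$, Lemma 3(b) gives $|y_{i_1}|\le K_jm_{j+1}$.
- If $T=S$, then $(i_2,\dots,i_d)$ lists $S$, so $y_{j_1}=0$. Lemma 3(b) for the set $S\setminus j_1$ gives $|y_{i_1}|\le K_{s-1}m_d\le K_sm_d$.

This proves the claim. Since $\|a_i\|\le1$,
$$\|u'\|\le k^d\max_jm_j\le(k\kappa)^d\Big(\prod_jK_j\Big)|u|_R\le\Gamma|u|_R.\qquad\square$$

**Lemma 5.** *If $S$ is spread, then on the event of Lemma 3, Algorithm 1 keeps a subspace within $\Gamma^2\eta$ of $F_S$.*

*Proof.* Take a grid point $\theta$ with $|\theta-\theta^*|\le\eta$. A rotation $O$ in the plane of $b,b'$ maps $\Lambda_{\theta^*}$ onto $\Lambda_\theta$ and satisfies $\|O^{\otimes d}-I\|\le d\eta$. By minimality and Lemma 2(a,c),
$$|\hat u|_R\le|(Oz)^{\otimes d}|_R\le(1+2d)\eta .$$
Therefore $u=(O^{-1})^{\otimes d}\hat u$ has $|u|_R\le5d\eta$. Lemma 4 gives
$$\|\hat u-cz^{\otimes d}\|\le\zeta:=6d\Gamma\eta\le1/4 .$$

The top singular value of the flattening of $\hat u$ is at least $1-2\zeta\ge1/2$. Hence $\|(I-zz^\top)\hat z\|\le2\zeta$. After changing the sign of $z$ if needed, $\|\hat z-z\|\le3\zeta$. For a unit vector $v$, the $R$-norms of $\mathrm{sym}(\hat z^{\otimes s}\otimes v)$ and $\mathrm{sym}(z^{\otimes s}\otimes v)$ thus differ by at most $6s\zeta$.

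By Lemma 2(c), the first of these norms is at most $7s\zeta$ for unit $v\in F_S$. By the Courant–Fischer theorem, the same holds for unit $v\in\hat F$. For such $v$, the second norm is at most $13s\zeta$.

Let $j\notin S$. Since $\ell_j(z)=0$, the coordinate of $\mathrm{sym}(z^{\otimes s}\otimes v)$ with index set $S\cup\{j\}$ equals $\frac1d\ell_j(v)\prod_{i\in S}\ell_i(z)$. Lemmas 2(b) and 3(a) give
$$\operatorname{dist}(v,F_S)\le\sum_{j\notin S}|\ell_j(v)|\le kd(10s^2)^s\kappa^d\cdot13s\zeta\le\Gamma^2\eta .$$

Finally, any unit $u\in\mathrm{Sym}^d(\hat F)$ is within $d\Gamma^2\eta$ of $\Pi_{F_S}^{\otimes d}u$. So $|u|_R\le\eta+2d\Gamma^2\eta\le\Gamma^3\eta$, and $\hat F$ is kept. $\square$

**Lemma 6.** *Every kept subspace $\hat F$ is within $\Gamma^4\eta$ of $F_S$ for some $s$-set $S$.*

*Proof.* Take a $k\times s$ basis matrix of $A^{-1}\hat F$, and let $S$ index an $s\times s$ minor of largest absolute value. Change basis so that the rows in $S$ form the identity. By Cramer's rule, the resulting matrix $V$ has entries in $[-1,1]$.

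Fix $j\notin S$, and let $c\in\{\pm1\}^S$ match the signs of row $j$. Apply Lemma 2(b) to $(AVc)^{\otimes d}$ at the index set $S\cup\{j\}$. Since $\|AVc\|\le ks$ and $\hat F$ was kept,
$$\sum_i|V_{ji}|\le(\kappa ks)^d\,\Gamma^3\eta .$$
Any unit vector of $\hat F$ equals $AVc'$ with $\|c'\|_\infty\le\kappa$. Its distance to $F_S$ is thus at most $k\kappa(\kappa ks)^d\Gamma^3\eta\le\Gamma^4\eta$. $\square$

**Lemma 7.** *Suppose $\mathcal F$ contains a subspace within $\Gamma^4\eta$ of each spread $F_S$. Then Step 4 ends with exactly $k$ lines, one within $\Gamma^5\eta$ of each $\mathbb Ra_i$.*

*Proof.* For any sets $S,T$, the matrix $Q=2I-\Pi_{F_S}-\Pi_{F_T}$ has kernel $F_{S\cap T}$. For $v=Ay$,
$$\langle v,Qv\rangle\ge\sigma_{\min}(A)^2\big(\|y_{S^c}\|^2+\|y_{T^c}\|^2\big)\ge\kappa^{-2}\operatorname{dist}(v,F_{S\cap T})^2 .$$
So its nonzero eigenvalues are at least $\kappa^{-2}$.

Suppose $E$ and $F$ are within $\rho<1/(4\kappa^2)$ of $F_S$ and $F_T$. By Weyl's inequality, $E\sqcap F$ has dimension $|S\cap T|$, and its unit vectors satisfy $\|Qv\|\le4\rho$. Hence it is within $4\kappa^2\rho$ of $F_{S\cap T}$.

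By Lemma 6 and induction, each subspace formed in round $r\le s-1$ is within
$$(4\kappa^2)^r\Gamma^4\eta\le\Gamma^5\eta<1/(4\kappa^2)$$
of some $F_T$ with $|T|\le s$. Distinct subspaces $F_T$ are at distance at least $1/\kappa$. Pruning therefore retains exactly one representative of each $T$ that occurs.

After $s-1$ rounds, every intersection of $s$ spread sets is represented, with repetitions allowed. Each $\{i\}$ is such an intersection: take a spread set containing $i$, and use Definition 2 to exclude each of its other $s-1$ elements. $\square$

**Lemma 8.** *Under the conclusion of Lemma 7, after relabeling, $\operatorname{dist}(r_j,\mathbb R\ell_j)\le4\Gamma^{14}\eta^2/\alpha$ for every $j$.*

*Proof.* The signs of the columns of $\hat A$ do not affect $\hat\Omega_j$. So we may assume that column $i$ is within $2\Gamma^5\eta$ of $a_i/\|a_i\|$. Then $\|\hat A^{-1}\|\le2\kappa$. Put $\hat w=\hat A^{-1}x$ and $\bar w_i=\|a_i\|w_i$. We have
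$$\|\hat w-\bar w\|\le4\kappa\sqrt k\,\Gamma^5\eta\le\xi:=\Gamma^6\eta\le\alpha/\Gamma^2 .$$

Let $\omega_j(y)=\sum_{|S|=s,\,j\notin S}\prod_{i\in S}y_i^2$. Replacing $\hat M$ by $M$ turns $\hat\Omega_j$ into the matrix $\mathbb E[\omega_j(\hat w)xx^\top]$. This changes it by at most $k^s(2\kappa)^{2s}\delta\le\Gamma\xi^2$.

If $w_j\ne0$, every $s$-set avoiding $j$ contains an index with $\bar w_i=0$. In that case $\omega_j(\hat w)\le(4k)^s\xi^2\le\Gamma\xi^2$. Since $\|x\|\le1$,
$$\|\hat\Omega_j-\Omega_j\|\le2\Gamma\xi^2,\qquad\text{where }\ \Omega_j=\mathbb E\big[\mathbf 1\{w_j=0\}\,\omega_j(\hat w)\,xx^\top\big]. \tag{2}$$

The matrix $\Omega_j$ is positive semidefinite and $\Omega_j\ell_j=0$. We now bound its other eigenvalues. A unit vector $c\perp\ell_j$ equals $Ay$ with $y_j=0$ and $\|y\|\le\kappa$. Since $\sum_iy_i\langle c,a_i\rangle=1$, some $i\ne j$ has $|\langle c,a_i\rangle|\ge1/(\kappa\sqrt k)$.

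Take a spread set $S$ containing $i$ but not $j$. On $\mathbb R^S$, the form $\langle c,Aw\rangle\prod_{l\in S}w_l$ has a coefficient equal to $\langle c,a_i\rangle$. Its squared norm is therefore at least $1/(\kappa^2k\,d!)$. Using $\bar w_l\ge w_l/\kappa$ and $|\omega_j(\hat w)-\omega_j(\bar w)|\le\Gamma\xi$, we get
$$\langle c,\Omega_jc\rangle\ge\frac{\alpha}{\kappa^{2s+2}k\,d!}-\Gamma\xi\ge\frac\alpha\Gamma .$$
By (2), $\|\Omega_jr_j\|\le4\Gamma\xi^2$. Hence $\operatorname{dist}(r_j,\mathbb R\ell_j)\le4\Gamma^2\xi^2/\alpha$. $\square$

*Proof of Theorem 3.* Take $N=2\lceil50/\delta^2\rceil$, which has the stated size. There are at most $k^s$ spread sets. By Lemmas 3 and 5, Step 3 misses one of them with probability at most $1/32$. Together with Lemma 1, this shows that Lemmas 7 and 8 apply with probability at least $0.9$.

Choose signs so that the matrix $Y_0$ with rows $\pm\ell_j/\|\ell_j\|$ is within $8\sqrt k\,\Gamma^{14}\eta^2/\alpha\le1/(2\kappa^2)$ of the matrix $Y$ with rows $r_j$. The columns of $Y_0^{-1}$ are $\pm\|\ell_j\|a_j$, with $\|\ell_j\|\ge1$, and $\|Y_0^{-1}\|\le\kappa^2$. Hence
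$$\|Y^{-1}-Y_0^{-1}\|\le2\kappa^4\|Y-Y_0\|\le\Gamma^{15}\eta^2/\alpha .$$
By Lemma 1, $\|Wa_j-p_j\|\le\eta^2$. So $Wv_j$ is a nonzero multiple of $p_j+e$, where
$$\|e\|_1\le2\sqrt n\,\Gamma^{15}\eta^2/\alpha\le\varepsilon/4 .$$
Normalizing gives $\|\hat p_j-p_j\|_1\le2\|e\|_1/(1-\|e\|_1)\le\varepsilon$.

For the running time, each tensor has at most $k^{2d}$ entries, the grid has $O(1/\eta)$ points, and each pruned family has at most $(k+1)^s$ members. Every minimization and test is a symmetric eigenvalue problem. All these sizes are polynomial in $N$. $\square$

### A.2 Identifiability from $2s+2$ Words

*Proof of Theorem 1.* Let $(P',\pi')$ be the second model. The vectors $Pw$ and $P'w'$ have the same moments of order $2d$. Let $\ell'_i$ be the rows of a left inverse of $P'$. Consider two families of degree-$d$ forms on $\mathbb R^n$:

- the products of $d$ distinct $\ell'_i$;
- the forms $\ell(v)\langle\mathbf 1,v\rangle^s$, where $\ell$ is linear and vanishes on the range of $P'$.

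Each such $f$ vanishes at $P'w'$. Hence $\mathbb Ef(Pw)^2=\mathbb Ef(P'w')^2=0$. If $S$ is spread, Definition 1 shows that $f$ vanishes identically on $P\mathbb R^S$.

The second family shows that $P\mathbb R^S$ lies in the range of $P'$. The first then shows that it lies in the union of the subspaces $P'\mathbb R^T$ with $|T|=s$. A real subspace covered by finitely many subspaces lies in one of them. So $P\mathbb R^S=P'\mathbb R^T$ for some $T$.

By separation, $\mathbb Rp_i$ is an intersection of such subspaces. It is therefore spanned by a column of $P'$. Both vectors sum to one, so they are equal. $\square$

*Proof of Corollary 1.* Theorem 1 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate.

Suppose the prior is not separating. Then there are $i\ne j$ such that, almost surely, every support of size $s$ that contains $i$ also contains $j$. For small $t>0$, put
$$p_i'=\frac{p_i-tp_j}{1-t},\qquad w_i'=(1-t)w_i,\qquad w_j'=w_j+tw_i,$$
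and leave everything else unchanged. Positivity makes $p'_i$ a probability vector, and $P'w'=Pw$. A support can only gain the element $j$, and only if its size was below $s$. The new model is thus $s$-sparse and has different topics, so statement 3 fails. $\square$

### A.3 Lower Bounds

Let $k=s+1\ge3$, with indices taken modulo $k$. Let $\partial$ be the boundary of the probability simplex and $\nu$ its surface measure. Define $H\in\mathbb R^{k\times k}$ by
$$H_{ii}=k-3,\qquad H_{i,i+1}=1,\qquad H_{il}=-1\ \text{ otherwise}.$$
Its columns sum to zero, so $B_t=I+tH$ preserves coordinate sums.

**Lemma 9.** *For all sufficiently small $t>0$, no nonzero form $h$ of degree $2s+1$ satisfies $h(w)\ge0\ge h(B_tw)$ for all $w\in\partial$.*

*Proof.* Suppose such forms $h_t$ exist along a sequence $t\to0$. Write
$$h_t=r_t+t^{-1}g_t\prod_lw_l ,$$
where $g_t$ has degree $s$ and each monomial of $r_t$ omits some variable. Scale so that $\|r_t\|+\|g_t\|=1$, and pass to a subsequence converging to $(r,g)\ne(0,0)$.

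On the facet $w_i=0$, the two inequalities become, in the limit,
$$r(w)\ge0,\qquad r(w)+g(w)\,(Hw)_i\prod_{l\ne i}w_l\le0. \tag{3}$$
Hence $g(w)(Hw)_i\le0$ in the interior of this facet. By continuity and homogeneity,
$$g(w)(Hw)_i\le0\qquad\text{whenever }w\ge0\text{ and }w_i=0. \tag{4}$$

Take $i\ne j$. Since $k\ge3$, we may assume after swapping them that $l=i+1$ differs from $j$. Then $H_{il}=1$ and $H_{jl}=-1$, so $(Hw)_i>0>(Hw)_j$ near $e_l$. Applying (4) to both $i$ and $j$ shows that $g$ vanishes on a nonempty open subset of the subspace $\{w_i=w_j=0\}$. It therefore vanishes on that whole subspace.

So no monomial of $g$ omits two variables. As $g$ has degree $k-1$, this forces $g=\sum_ic_i\prod_{l\ne i}w_l$. Now (4) says that $c_i(Hw)_i\le0$ in the interior of facet $i$. There $(Hw)_i$ takes both signs, so $c_i=0$.

Thus $g=0$. By (3), $r$ vanishes on every coordinate hyperplane. Each monomial of $r$ survives on one of these hyperplanes, so $r=0$, a contradiction. $\square$

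*Proof of Theorem 2.* First let $k=s+1$. Fix a small $t$, and put $B=B_t$ and $m=2s+1$. Consider the convex cone of tensors
$$\int w^{\otimes m}\,d\mu-\int(Bw)^{\otimes m}\,d\mu',$$
where $\mu,\mu'$ are nonnegative measures with bounded densities relative to $\nu$.

If this cone were not all of $\mathrm{Sym}^m(\mathbb R^k)$, a nonzero linear functional would be nonnegative on it. That functional would be a form of the kind excluded by Lemma 9. So the cone is the whole space, and we can choose $\mu,\mu'$ with
$$\int w^{\otimes m}\,d(\mu+\nu)=\int(Bw)^{\otimes m}\,d(\mu'+\nu). \tag{5}$$
Contracting with $\mathbf 1^{\otimes m}$ shows that the two measures have equal mass. Normalize them to priors $\pi$ and $\pi'$. Their densities are bounded above and below on every facet, so both are separating.

Put $P'=PB$. For small $t$, its columns are linearly independent probability vectors, and column $i$ is close to $p_i$ but different from it. The two sets of topics therefore differ. Applying $P^{\otimes m}$ to (5) shows that the document laws agree.

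For $k\ge2s+2$, use this construction on the first $s+1$ topics. In both models, give half of the prior mass to the uniform distribution on the faces spanned by $s$ of the remaining topics. At least $s+1$ topics remain, so both priors are still separating. $\square$

*Proof of Theorem 4.* Fix $B,\pi,\pi'$ as in (5), with $\|B-I\|\le1/2$. Both priors are $\alpha$-separating for some $\alpha>0$.

Let $\lambda=2\sigma$, $u=\mathbf 1/k$ and $P=\lambda I+(1-\lambda)u\mathbf 1^\top$. For small $\sigma$, both $P$ and $PB$ are topic matrices with smallest singular value at least $\sigma$. Since $Pv=u+\lambda(v-u)$ whenever $v$ sums to one, their sets of topics are at distance $\Omega(\sigma)$.

In either model, the probability of a given document is a polynomial in $\lambda$ with constant term $k^{-L}$. Contracting (5) with copies of $\mathbf 1$ shows that $w$ and $Bw'$ have equal moments through order $2s+1$. The two polynomials therefore agree through that order.

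The $\chi^2$-divergence between the document laws is thus $O(\sigma^{4s+4})$. So the KL-divergence between the laws of $N$ documents is $O(N\sigma^{4s+4})$. For small $c$, an estimator with error $c\sigma$ distinguishes the two models. By Pinsker's inequality, this requires $N=\Omega(\sigma^{-(4s+4)})$. $\square$

### A.4 Applications

*Proof of Theorem 5.* First let $w$ be uniform on the simplex in $\mathbb R^s$, and let $f=\sum_\mu c_\mu w^\mu$ be a form of degree $d$. Write $w=X/Z$, where the $X_i$ are independent standard exponentials and $Z=\sum_iX_i$. Then $Z$ is independent of $w$, and $\mathbb EZ^{2d}\le(3s+1)^{2d}$.

Expand $f(X)$ in the orthonormal basis of products of Laguerre polynomials. Its coefficients of total degree $d$ are $\pm\mu!\,c_\mu$. Hence $\mathbb Ef(X)^2\ge\sum_\mu c_\mu^2\ge\|f\|^2$, and so
$$\mathbb Ef(w)^2\ge(3s+1)^{-2d}\|f\|^2 .$$

Euler's gamma function exceeds $1/2$ on $(0,\infty)$ and is at most $1/b$ at $b\in(0,1]$. So a Dirichlet density with parameters in $[\beta,1]$ is at least $\beta^s/2$. The uniform density is $(s-1)!$.

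For $i\ne j$, some $s$-set containing $i$ but not $j$ is the support of a regular document with probability at least $qk^{-s}$. This set is $\alpha$-spread with
$$\alpha=\frac{q\,\beta^s}{2k^s(s-1)!\,(3s+1)^{2d}}=q(\beta/k)^{O(s)} .$$
Theorem 3 now applies. $\square$

*Proof of Corollary 2.* Given two models, their components span a finite-dimensional space of signed measures. Finitely many measurable sets separate the elements of this space: while some nonzero element vanishes on all chosen sets, add a set on which it does not. Each addition lowers the dimension of the common kernel.

Treat the cells of the partition generated by these sets as words. Both families of components remain linearly independent. By Theorem 1 they agree on the cells, up to order, and hence agree as measures. Theorem 2 gives the negative statement. $\square$
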